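# A Converse to the Poincaré–Hopf Theorem for Hybrid Systems on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poincaré–Hopf formula for hybrid systems with inflowing guards is shown to have a converse for continuous local semiflows on compact polyhedral pairs. If the flow set is connected, is not a point, and has no local cut points, then every finite list of equilibria and indices allowed by the formula occurs. For arbitrary compact polyhedral pairs, the possible equilibrium sets are determined. When an equilibrium-free system exists, one is generated, after re-embedding, by an α-Hölder vector field for any given α < 1. For Lipschitz vector fields the corresponding existence problem is undecidable. For locally contractible state spaces that are not polyhedra, the converse can fail.

## I. Introduction

The classical Poincaré–Hopf theorem has a converse: a closed connected manifold with zero Euler characteristic carries a vector field without zeros [1]. Kvalheim [2, Thm 2] extended the index formula to hybrid systems whose state space $\mathcal X$ and guard $\mathcal G$ are compact and locally contractible. If the dynamics comes from a Lipschitz vector field $\mathbf v$, the guard is inflowing, and the equilibria are finitely many interior points, then

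$$\sum_z \operatorname{ind}_{-\mathbf v}(z)=\chi(\mathcal X)-\chi(\mathcal G).\tag{1}$$

This paper asks whether (1) has a converse. Given $(\mathcal X,\mathcal G)$, is (1) the only constraint on equilibria, or do the singularities of the pair impose others? We answer this for all compact triangulable pairs, which include the compact semialgebraic ones. The answer depends on whether trajectories may merge. Merging is allowed by the general definition of a hybrid system in [2], but is impossible for Lipschitz vector fields.

The closest earlier results concern single maps homotopic to the identity. Wecken [3] treated polyhedra without local cut points. Shi [4], Scholz, and Wolfenden (see [5]) treated general polyhedra, the last two using Hall's marriage theorem, and Schirmer [6] treated pairs. For an empty guard, our combinatorial criterion is essentially theirs. Our contribution is to realize it by *semiflows*, with guards. This step is not automatic: Theorem 4 gives a space that has fixed point free maps arbitrarily near the identity, although each of its semiflows has an equilibrium. Stratified vector fields, as in [7], do not suffice either, since they vanish at every point stratum.

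The construction passes through Forman's combinatorial vector fields [8], which are matchings of cells. Meigniez [9] constructed complete matchings on manifolds. Lemma 2 constructs them on subdivisions of singular pairs. Mrozek and Wanner [10] showed how to obtain semiflows from matchings on simplicial complexes. Lemma 3 is a short cubical counterpart that also controls the guard.

## II. Main results

### A. Hybrid systems

As in [2], a hybrid system has a state space $\mathcal X$, a closed guard $\mathcal G\subset\mathcal X$, a continuous local semiflow $\varphi$ on $\mathcal F=\mathcal X\setminus\mathcal G$, and a reset. The reset plays no role here and is omitted. An **equilibrium** is a point of $\mathcal F$ whose trajectory is constant. The guard may be empty.

The guard is **inflowing** if each neighborhood $U$ of $\mathcal G$ contains a neighborhood $V$ such that every maximal trajectory starting in $V\setminus\mathcal G$ stays in $U$ and tends to $\mathcal G$. For Lipschitz vector fields this agrees with [2, Def. 2].

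The guard is **trapping** (cf. [11]) if all trajectories starting near $\mathcal G$ reach it at a finite time that depends continuously on the initial point, and $\varphi$ extends continuously up to that time. On $\mathcal G$ this time is taken to be zero.

### B. Motivation: joints and blocks

Attach two circles to a 2-sphere at one common point. The resulting space has $\chi=0$. However, the trajectory of the common point can start into only one of the three pieces, and this turns out to force an equilibrium. The following definitions record such choices.

Let $(\mathcal X,\mathcal G)$ be a **compact polyhedral pair**, meaning a finite simplicial complex with a subcomplex. A **local cut point** is a point whose removal disconnects some connected open neighborhood of it. In a polyhedron these are the points with disconnected link.

A **joint** is a vertex in $\mathcal F$ that is a local cut point. Let $J$ be the set of joints. A **block** is a connected component of $\mathcal F\setminus J$. There are three kinds:

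- an isolated vertex;
- a **thin** block, which is an open maximal edge together with those endpoints that lie in $\mathcal F\setminus J$;
- a **thick** block, which has no local cut points and whose maximal simplices have dimension at least two.

For a union $A$ of open simplices, let $\chi_c(A)=\sum_{\sigma\subset A}(-1)^{\dim\sigma}$. A **routing** $\beta$ assigns to each joint a block whose closure contains it. Put

$$B^+=B\cup\beta^{-1}(B),\qquad e_\beta(B)=\chi_c(B^+)=\chi_c(B)+\#\beta^{-1}(B).$$

The sets $B^+$ partition $\mathcal F$, so the integers $e_\beta(B)$ sum to $\chi(\mathcal X)-\chi(\mathcal G)$.

### C. Statement of results

The index $\operatorname{ind}_\varphi(z)$ of an isolated equilibrium is recalled in §III-A. In the setting of (1) it equals $\operatorname{ind}_{-\mathbf v}(z)$.

**Theorem 1.** *Let $(\mathcal X,\mathcal G)$ be a compact polyhedral pair. Assume that $\mathcal F$ is connected, has more than one point, and has no local cut points. Let $Z\subset\mathcal F$ be finite, possibly empty, and let $k_z\in\mathbb Z$ for $z\in Z$. There is a local semiflow on $\mathcal F$ with inflowing guard, equilibrium set $Z$, and indices $k_z$ if and only if*

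$$\sum_{z\in Z}k_z=\chi(\mathcal X)-\chi(\mathcal G).$$

*In that case the guard can also be made trapping.*

**Theorem 2.** *Let $(\mathcal X,\mathcal G)$ be any compact polyhedral pair and let $Z\subset\mathcal F$ be compact. The following are equivalent.*

*(a) $Z$ is the equilibrium set of a local semiflow on $\mathcal F$ with inflowing guard.*

*(b) The same holds with a guard that is both inflowing and trapping.*

*(c) Some routing $\beta$ satisfies $e_\beta(B)=0$ for every block $B$ with $\overline B\cap Z=\emptyset$.*

*For $Z=\emptyset$ they are also equivalent to:*

*(d) $\chi(\mathcal X)=\chi(\mathcal G)$, and $\chi(Y)\ge\chi(\mathcal G)$ whenever $Y$ is the union of $\mathcal G$ and the closures of some blocks.*

For $\mathcal X\subset\mathbb R^N$, say that $\mathbf v\colon\mathcal X\to\mathbb R^N$ **generates** $\varphi$ if $\partial_t\varphi|_{t=0}=\mathbf v$ on $\mathcal F$. This does not assert that $\mathbf v$ has unique integral curves.

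**Theorem 3.** *(i) Suppose a compact polyhedral pair satisfies (d), and let $0<\alpha<1$. After a topological embedding of $\mathcal X$ in some $\mathbb R^N$, there is an α-Hölder vector field, nowhere zero on $\mathcal F$, that generates a local semiflow with inflowing and trapping guard.*

*(ii) Consider compact connected polyhedra with $\chi=0$, no local cut points, and empty guard. The conclusion of (i) with $\alpha=1$ fails for one of dimension two. Among those of dimension seven, no algorithm decides from a triangulation whether it holds.*

**Theorem 4.** *There is a compact, connected, locally contractible $\mathcal X\subset\mathbb R^3$, with $\chi(\mathcal X)=0$ and no local cut points, on which every continuous semiflow has an equilibrium. This space has fixed point free self-maps arbitrarily close to the identity.*

## III. Preliminaries

### A. Standard notions

A local semiflow is a continuous map $(t,x)\mapsto\varphi^t(x)$ on an open subset of $[0,\infty)\times\mathcal F$, with $\varphi^0=\mathrm{id}$ and $\varphi^{t+s}=\varphi^t\varphi^s$, each side being defined exactly when the other is. We use the following fact repeatedly.

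**(P)** *If a compact set $C\subset\mathcal F$ contains no equilibrium, then $\varphi^t$ has no fixed point in $C$ for all small $t>0$.*

Indeed, if $x_i\to x$ and $x_i$ has period $t_i\to0$, then $\varphi^t(x)=\lim\varphi^{t\bmod t_i}(x_i)=x$.

We use the fixed point index and the Lefschetz theorem as in [12]. For an isolated equilibrium $z$, let $\operatorname{ind}_\varphi(z)$ be the index of $\varphi^t$ on a fixed small neighborhood of $z$, for small $t>0$ (cf. [13], [14]). By (P), homotopy invariance, and excision, it is independent of these choices.

A triangulation with vertices $1,\dots,n$ identifies $\mathcal X$, by radial projection, with

$$\{x\in[0,1]^n:\ \max_i x_i=1,\ \ \{i:x_i>0\}\text{ is a simplex}\}.$$

This is a union of faces of the unit cube, and each open simplex is a union of open faces. We call the open faces **cells**. The **sign** of a cell is $(-1)^{\dim}$. To **bisect** is to halve the mesh of the lattice and then rescale it to $\mathbb Z^n$. Neither cubulation nor bisection changes $\chi_c$, computed as a sum of signs. Distances in $\mathbb R^n$ are taken in the maximum norm.

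### B. An index formula for each block

Let $\varphi$ have an inflowing guard. If a joint $j$ is not an equilibrium, (P) shows that $\varphi^t(j)$ lies in a single block $\beta(j)$ for all small $t>0$. Route the other joints arbitrarily.

**Lemma 1.** *If $\overline B$ contains finitely many equilibria, none of them a joint, then their indices sum to $e_\beta(B)$.*

*Proof.* Put $G_B=\overline B\cap\mathcal G$ and $J_B=\overline B\cap J$. Let $O$ be the union of $B$ and small disjoint open stars of the points of $J_B$. Define a retraction $\rho\colon O\cup G_B\to\overline B$ by sending the part of each star outside $\overline B$ to its center.

Choose small disjoint neighborhoods $U_z\subset B$ of the equilibria. Using (P), choose a continuous $\tau\colon\overline B\setminus\mathcal G\to(0,\infty)$, constant on each $U_z$, so small that:

- the trajectory segment $\varphi^{[0,\tau(x)]}(x)$ lies in $O$, and its diameter tends to zero as $x\to G_B$;
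- $\varphi^{\tau(x)}(x)\ne x$ outside the $U_z$;
- for $j\in J_B$, the point $\varphi^{\tau(j)}(j)$ lies in $\beta(j)$ and in the star of $j$.

Let $f(x)=\rho(\varphi^{\tau(x)}(x))$, extended by the identity on $G_B$. Scaling $\tau$ gives a homotopy from $f$ to the identity of $\overline B$. The fixed points in $U_z$ contribute $\operatorname{ind}_\varphi(z)$. A joint $j$ is fixed exactly when $\beta(j)\neq B$. In that case $f$ is constant near $j$, so $j$ contributes $1$. The remaining fixed points form $G_B$.

We claim that $G_B$ contributes $\chi(G_B)$. Choose an open neighborhood $U$ of $G_B$ in $\overline B$ such that trajectories from $\overline U\setminus\mathcal G$ avoid the joints and tend to $\mathcal G$. These trajectories stay in $B$, and none is periodic. Let $V\subset U$ be an open neighborhood that strongly deformation retracts to $G_B$.

For $x\in\overline U\setminus\mathcal G$, the positive times from which its trajectory stays in $V$ form an interval. Since the guard is inflowing, one such time works for all points near $x$. A partition of unity therefore gives a continuous $T>0$, equal to $\tau$ near $G_B$, with $\varphi^{T(x)}(x)\in V$. Interpolate from $\tau$ to $T$, and then apply the deformation retraction. This deforms $f|_{\overline U}$, without fixed points on $\partial U$, to a retraction onto $G_B$. Its index is $\chi(G_B)$ by commutativity of the index.

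The Lefschetz theorem now gives

$$\chi(\overline B)=\sum_z\operatorname{ind}_\varphi(z)+\#J_B-\#\beta^{-1}(B)+\chi(G_B).$$

Since $\chi(\overline B)=\chi_c(B)+\#J_B+\chi(G_B)$, the lemma follows. ∎

### C. Matchings

Two cells are **adjacent** if one is a facet of the other. A **matching** is a family of disjoint pairs of adjacent cells of $\mathcal F$.

Fix a routing $\beta$ and bisect any number of times. A set of **reserved** cells is a set of vertices and edges with pairwise disjoint closures. Each closure is required to lie inside a maximal cell, of an earlier stage of bisection, that is contained in a thick block.

**Lemma 2.** *Suppose that in each thick block $B$ the signs of the reserved cells sum to $e_\beta(B)$. After further bisections there is a matching whose unmatched cells in $\mathcal F$ are exactly:*

- *one cell inside each reserved cell, of the same dimension;*
- *one cell inside the open edge of each thin block with $e_\beta(B)\ne0$;*
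- *the isolated vertices.*

*Proof.* **Initial matching.** All matched pairs will lie within a single $B^+$. For thin $B$, the cells of $B^+$ form a path with alternating signs. If $e_\beta(B)=0$, match them all. Otherwise omit a cell in odd position that lies in the open edge, and match the rest.

For thick $B$, match each joint routed to $B$ with an adjacent edge in $B$. These edges are distinct, because a closed cube contains at most one original vertex.

Call an unmatched, unreserved cell of a thick block *bad*. In each thick block the signs of the bad cells sum to zero. It suffices to show that one bisection allows us to remove two bad cells of opposite sign from a block.

**Effect of bisection.** Call each matched pair and each unmatched cell a *group*. Let $P_m$ be the path graph with $m$ nodes.

1. An unmatched $k$-cell splits into subcells with adjacency graph $P_3^k$. This graph has a Hamiltonian path whose odd positions hold the subcells with the sign of the original cell. Deleting any one of these leaves a graph with a perfect matching.

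2. A pair of dimensions $(k,k+1)$ splits into $P_3^k\times P_4$, which has a perfect matching. For $k\ge1$ it contains a spanning grid $P_{3^k}\times P_4$, and hence a Hamiltonian cycle. Deleting any two subcells of opposite sign therefore leaves a graph with a perfect matching. This is Gomory's argument for the mutilated chessboard [15].

3. A vertex–edge pair splits into the vertex, the near half of the edge, the midpoint, and the far half. Deleting the midpoint and the far half leaves a matched pair.

In particular, the matching passes to the bisection, with each unmatched cell leaving one unmatched subcell of the same dimension. For a reserved cell, this subcell becomes the reserved one.

**Finding a path.** Let $B$ be a thick block containing bad cells. Form a graph whose nodes are the groups in $B^+$ other than the reserved cells. Join two groups if they contain adjacent cells, each of which has positive dimension or is a bad vertex.

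This graph is connected. Removing the vertices from $B$ leaves it connected, since $B$ has no local cut points. So does removing the reserved edges, which are disjoint segments in Euclidean cells of dimension at least two. If one remaining cell is a face of another, they are joined by a chain of adjacent remaining cells, because the intermediate cells have dimension at least two. Finally, each bad vertex is adjacent to an unreserved edge of $B$.

Choose a path $\Gamma_0,\dots,\Gamma_m$ that is shortest among all paths from a positive bad cell to a negative bad cell. Its intermediate groups are matched pairs.

**Augmenting.** Bisect. For each $i<m$ we choose a positive subcell $a_i$ of $\Gamma_i$ adjacent to a negative subcell $b_{i+1}$ of $\Gamma_{i+1}$. Let $\sigma\subset\overline\tau$ be the adjacent cells that join these two groups. Every subcell of $\sigma$ is adjacent to a subcell of $\tau$.

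If $\dim\sigma\ge1$, then $\sigma$ has subcells of both signs, so the choice is possible. When $\sigma$ is the edge of a vertex–edge pair, use its midpoint or its far half, according to the sign required.

If $\dim\sigma=0$, then $\Gamma_0=\{\sigma\}$, and we take $a_0=\sigma$. This is the only case in which $\tau$ can be the edge of a vertex–edge pair, and then $b_1$ is its far half.

Match $a_i$ with $b_{i+1}$ for each $i$. By item 1, the remaining subcells of $\Gamma_0$ and of $\Gamma_m$ can be perfectly matched. By items 2 and 3, so can those of each intermediate group. Pass all other groups to the bisection as above. The number of bad cells has dropped by two. ∎

### D. From matchings to semiflows

**Lemma 3.** *For each matching there is a continuous semiflow $\Phi$ on $\mathcal X\subset\mathbb R^n$ with the following properties.*

1. *Its trajectories solve $\dot x=V(x)$ almost everywhere, where $V$ is bounded and right-continuous along trajectories. For small $t$, the maps $\Phi^t$ are uniformly $\frac12$-Hölder.*
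2. *In $\mathcal F$, both the equilibria and the zeros of $V$ are exactly the centers of the unmatched cells.*
3. *$\mathcal G$ is forward invariant, and is inflowing and trapping for the induced local semiflow on $\mathcal F$.*
4. *If an unmatched $k$-cell lies inside a maximal cell of an earlier stage, its center has index $(-1)^k$.*

*Proof.* Let $g$ be the odd, 1-periodic function with

$$g(s)=-\sqrt s\ \text{ on }[0,\tfrac14],\qquad g(s)=2s-1\ \text{ on }[\tfrac14,\tfrac12].$$

It is continuous, $|g|\le\frac12$, and $g(s)-2s$ is nonincreasing. Thus $\dot s=g(s)$ defines an order-preserving semiflow $\psi$ whose time-$t$ map is $e^{2t}$-Lipschitz. A point with $|s|\le\frac14$ reaches $0$ at time $2\sqrt{|s|}$. The product semiflow $\Psi$ on $\mathbb R^n$ preserves every closed lattice cube, and its equilibria are the cell centers.

For a matched pair, apply a lattice symmetry to obtain coordinates $(u,y,s)\in\mathbb R^k\times\mathbb R^{n-k-1}\times\mathbb R$ in which the two cells are

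$$\sigma=(0,1)^k\times\{0\}\times\{0\},\qquad \tau=(0,1)^k\times\{0\}\times(0,1).$$

Let $A$ be the segment joining their centers. It is at distance at least $\frac12$ from all other centers and from the segments of other pairs. It is also at distance at least $\frac12$ from $\mathcal G$, since any closed cube nearer than that contains $\sigma$.

Put $\lambda(x)=\max(0,1-8\operatorname{dist}(x,A))$ and replace the equation for $s$ by

$$\dot s=g(s)+\lambda(u,y,s)\,\mathbf 1_{\{y=0\}}.\tag{2}$$

Doing this for every pair defines $V$.

In the open $\frac14$-neighborhood of $A$, the coordinates $u$ and $y$ still follow $\Psi$. The indicator in (2) therefore switches on once, at time $T=2\sqrt{|y(0)|}$. Before and after this time, (2) is a continuous scalar equation with a one-sided Lipschitz bound. Hence forward solutions exist and are unique. Two solutions satisfy, almost everywhere,

$$\tfrac{d}{dt}|s-s'|\le10|s-s'|+8|u-u'|+\left|\mathbf 1_{t\ge T}-\mathbf 1_{t\ge T'}\right|,$$

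and $|T-T'|\le2\sqrt{|y(0)-y'(0)|}$. Speeds are bounded, so Grönwall's inequality gives the Hölder estimate on a uniform time interval. We obtain a continuous semiflow on $\mathbb R^n$ satisfying item 1.

This semiflow preserves $\mathcal X$. It agrees with $\Psi$ until the switch. Afterwards it moves in the slice $y=0$, which near $A$ either lies in $\mathcal X$ or meets it in $\{s\ge0\}$. Equation (2) preserves $\{s\geq 0\}$.

A zero of $V$ in the support of $\lambda$ must have $u=(\frac12,\dots,\frac12)$, $y=0$, and $-\frac18\le s\le\frac58$. At such points $\dot s\ge\frac12$ when $0\le s\le\frac12$, and $\dot s\ge g(s)>0$ otherwise. This proves item 2.

Let $d=\operatorname{dist}(\cdot,\mathcal G)$. The distance from a coordinate to an interval with integer endpoints, truncated at $\frac12$, evolves by $\psi$ under $\Psi$. The function $d$ is a minimum of maxima of such distances, and $\psi^t$ is monotone. Since $\{d\le\frac14\}$ misses all the modifications, $d(\Phi^t x)=\psi^t(d(x))$ there. The hitting time is thus $2\sqrt{d(x)}$, which proves item 3.

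Near a center as in item 4, $\mathcal X$ is Euclidean and $\Phi$ is a product of one-dimensional semiflows. Exactly $k$ of them are repelling and the others are attracting, so the index is $(-1)^k$. ∎

**Lemma 4.** *Let $\Phi$ be as in Lemma 3 and let $Z\subset\mathcal F$ be compact. Let $Q_1,\dots,Q_m\subset\mathcal F$ be disjoint, each being the open edge of a thin block or a maximal cell of dimension at least two at some stage of bisection. Suppose that $z_i\in Z\cap\overline{Q_i}$, and that all equilibria of $\Phi$ in $\mathcal F$ lie in $Z\cup\bigcup Q_i$. Then $Z$ is the equilibrium set of a local semiflow $\varphi$ with inflowing and trapping guard.*

*If $Z=\{z_1,\dots,z_m\}$ and the $\overline{Q_i}$ are pairwise disjoint and miss $\mathcal G$, then $\operatorname{ind}_\varphi(z_i)$ is the sum of the indices of $\Phi$ in $\overline{Q_i}$.*

*Proof.* Choose a polygonal arc or point $T_i\subset Q_i\cup\{z_i\}$ containing $z_i$ and the equilibria in $Q_i$. If $\dim Q_i\ge2$, let it start at $z_i$.

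There is a continuous surjection $\pi\colon\mathcal X\to\mathcal X$ that collapses each $T_i$ to $z_i$, makes no other identifications, and is the identity near $\mathcal G$ and outside $\bigcup Q_i$. In dimension one this is clear. Otherwise collapse the segments of $T_i$ one at a time from the free end, each by a radial map supported in a thin cone around that segment.

Put $Z'=\pi^{-1}(Z)$ and $a=\min(1,M\operatorname{dist}(\cdot,Z'))$, with $M$ so large that $a=1$ near $\mathcal G$. Let $\widetilde\Phi$ fix $Z'$, and for $x\notin Z'$ set

$$\widetilde\Phi^t(x)=\Phi^\theta(x),\qquad\text{where }\int_0^\theta\frac{ds}{a(\Phi^s x)}=t.$$

The new speed is at most a constant times the distance to $Z'$. By Grönwall's inequality, trajectories starting outside $Z'$ never reach it, and $\widetilde\Phi$ is continuous at $Z'$. So $\widetilde\Phi$ is a continuous semiflow whose equilibrium set in $\mathcal F$ is $Z'$.

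All nontrivial fibers of the quotient map $\pi$ lie in $Z'$. Hence $\varphi^t\pi=\pi\widetilde\Phi^t$ defines a continuous semiflow. It agrees with $\Phi$ near $\mathcal G$, and its equilibrium set in $\mathcal F$ is $Z$. Restrict it to $\mathcal F$.

For the last assertion, let $U$ be a small neighborhood of $\overline{Q_i}$. The map $\pi$ is homotopic to the identity through maps that preserve each $\overline{Q_l}$ and fix all other points. Interpolating the times connects $\widetilde\Phi^t$ to $\Phi^t$. For small $t$, (P) shows that the resulting homotopies

$$\varphi^t\simeq\varphi^t\pi=\pi\widetilde\Phi^t\simeq\widetilde\Phi^t\simeq\Phi^t$$

have no fixed points on $\partial U$. The indices on $U$ therefore agree. ∎

## IV. Proofs of Theorems 1–4

### A. Proof of Theorem 1

Here $\mathcal F$ is a single thick block and there are no joints. Necessity follows from Lemma 1.

For sufficiency, bisect until the points $z\in Z$ lie in pairwise disjoint closed maximal cubes $\overline{Q_z}$ that miss $\mathcal G$. Bisect further. Inside $Q_z$, reserve $k_z$ vertices if $k_z\ge0$, and $|k_z|$ edges otherwise. Lemmas 2 and 3 give a semiflow whose equilibria in $\mathcal F$ lie in the $Q_z$ and have total index $k_z$ in each. Lemma 4 completes the proof. ∎

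### B. Proof of Theorem 2

Clearly (b) implies (a), and Lemma 1 shows that (a) implies (c).

Assume (c). For each block with $e_\beta(B)\ne0$, choose $z_B\in Z\cap\overline B$. In particular, every isolated vertex in $\mathcal F$ belongs to $Z$. If $B$ is thin, let $Q_B$ be its open edge. If $B$ is thick, let $Q_B\subset B$ be a maximal cell whose closure contains $z_B$. After enough bisections, reserve cells of total sign $e_\beta(B)$ in each $Q_B$ of the latter kind. Lemmas 2, 3, and 4 then give (b).

Now let $Z=\emptyset$. For a family $\mathcal B$ of blocks, let $Y$ be the union of $\mathcal G$ and their closures. Then

$$\chi(Y)-\chi(\mathcal G)=\sum_{B\in\mathcal B}\chi_c(B)+\#(J\cap Y).\tag{3}$$

Under (c), exactly $-\sum_{B\in\mathcal B}\chi_c(B)$ joints are routed to members of $\mathcal B$, and all of them lie in $Y$. This gives (d).

Conversely, assume (d). Apply (3) to the family of all blocks, and to the family of all blocks except $B$. Comparing the two gives $\chi_c(B)\le0$. Make $-\chi_c(B)$ copies of each block $B$, each adjacent to the joints in $\overline B$. There are $\#J$ copies in total, and the inequalities in (d) give Hall's condition. The marriage theorem supplies a bijection between copies and joints, which is a routing satisfying (c). ∎

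### C. Proof of Theorem 3

**(i)** By Theorem 2 and Lemma 2, all cells of $\mathcal F$ can be matched after bisection. Let $\Phi$ and $V$ come from Lemma 3. Rescale time so that the Hölder estimate holds for $t\le1$.

Choose a smooth $\kappa\ge0$ supported in $[0,1]$, with integral $1$ and $\|\kappa^{(j)}\|_\infty\le C^{j+1}(j!)^2$. A multiple of $e^{-1/t-1/(1-t)}$ will do. For $k\ge1$ and $j\ge0$ define

$$f_{k,j}(x)=(-k)^j\int_0^1\kappa^{(j)}(t)\,\Phi^{t/k}(x)\,dt.$$

Then $\frac d{ds}f_{k,j}(\Phi^s x)=f_{k,j+1}(\Phi^s x)$. As $k\to\infty$, we have $f_{k,0}(x)\to x$ and $f_{k,1}(x)\to V(x)$. Writing $m=k+j$, the $C^{1/2}$ norm of $f_{k,j}$ is at most $e^{Cm\log(m+1)}$. Therefore

$$H=\big(e^{-(k+j)^2}f_{k,j}\big)_{k,j},\qquad W=\big(e^{-(k+j)^2}f_{k,j+1}\big)_{k,j}$$

are $\frac12$-Hölder maps $\mathcal X\to\ell^2$. The map $H$ is injective, $W$ is nowhere zero on $\mathcal F$, and $\frac d{ds}H(\Phi^s x)=W(\Phi^s x)$.

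For both maps, the coordinates with $k+j>m$ have total norm at most $Ce^{-m^2/2}$. Comparing the other coordinates gives

$$\|W(x)-W(y)\|\le e^{2m+1}\delta+Ce^{-m^2/2},\qquad\delta=\|H(x)-H(y)\|.$$

For small $\delta$ take $m=\lceil\sqrt{2\log(1/\delta)}\,\rceil$. This yields $\|W(x)-W(y)\|\le C_\theta\,\delta^\theta$ for every $\theta<1$.

We use a theorem of Hunt and Kaloshin [16]. Let $\Omega$ be a compact subset of a Hilbert space, with upper box dimension $d<\infty$. Suppose that $\Omega$ lies within $\varepsilon$ of a linear subspace of dimension $\varepsilon^{-o(1)}$ as $\varepsilon\to0$. Then for $N>2d$ and $0<\theta<1-2d/N$, some bounded linear map $\Pi$ to $\mathbb R^N$ satisfies

$$\|p-q\|\le C|\Pi p-\Pi q|^\theta\qquad(p,q\in\Omega).$$

The set $\Omega=H(\mathcal X)\cup W(\mathcal X)\cup\{0\}$ has box dimension at most $2n$, and the tail estimate supplies the subspaces. Take $\theta=\sqrt\alpha$ and $N$ large. Then $E=\Pi H$ is an embedding, and $\mathbf v(E(x))=\Pi W(x)$ defines an α-Hölder vector field generating $E\Phi^tE^{-1}$. It has no zeros on $E(\mathcal F)$, because $\Pi$ is injective on $\Omega$ and $0\in\Omega$.

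**(ii)** A semiflow generated by a Lipschitz vector field has injective time-$t$ maps, by backward uniqueness. This holds for every embedding of $\mathcal X$.

Attach a disk to a 2-torus by identifying a boundary arc of the disk with a polygonal arc $R$ in the torus. The result is connected, has $\chi=0$, and has no local cut points. The points with no planar neighborhood are exactly those of $R$. A continuous injection sends such points to such points, so every injective semiflow preserves $R$. A semiflow on a compact interval has an equilibrium.

For undecidability we use Novikov's theorem [17], [18]. It provides a computable sequence of triangulated closed PL 6-manifolds $\Sigma_i$, each with the homology of $S^6$, for which simple connectivity is undecidable. The suspension $\mathcal X_i$ of $\Sigma_i$ is connected, has $\chi=0$, and has no local cut points.

If $\Sigma_i$ is simply connected, the generalized Poincaré theorem shows that $\mathcal X_i$ is homeomorphic to $S^7$. That sphere carries a smooth vector field without zeros.

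Otherwise the two suspension points are exactly the nonmanifold points of $\mathcal X_i$. Each time-$t$ map of an injective semiflow is homotopic to the identity. It is therefore onto, since deleting a manifold point kills $H_7(\mathcal X_i)$. So it is a homeomorphism and preserves the pair of suspension points. By continuity in $t$, both are equilibria.

Thus the conclusion of (i) with $\alpha=1$ holds for $\mathcal X_i$ exactly when $\Sigma_i$ is simply connected. ∎

### D. Proof of Theorem 4

Bing's house with two rooms is a contractible 2-complex in a box in $\mathbb R^3$. Each of its links is homeomorphic to a circle, a theta graph, or the complete graph on four vertices [19, §1.1]. In particular, every link is a union of circles.

Take a polyhedral torus $T\subset\mathbb R^3$ with a face in a supporting plane, and let $p$ be an interior point of that face. Attach pairwise disjoint houses $D_1,D_2,\dots$ that converge to $p$ and do not contain it. Tilt each so that it meets $T$ in just one edge of its box. Put $\mathcal X=T\cup\bigcup_iD_i$.

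Each house strongly deformation retracts to its attaching edge. The diameters tend to zero, so $\mathcal X$ deformation retracts to $T$, and $\chi(\mathcal X)=0$. Away from $p$, the space is locally a polyhedron with connected links. We may space the houses so that $p$ has arbitrarily small neighborhoods consisting of a disk with whole houses attached. These neighborhoods are contractible and remain connected when $p$ is removed. Hence $\mathcal X$ is locally contractible and has no local cut points.

Let $\varphi$ be a continuous semiflow on $\mathcal X$ and let $D=D_i$. We claim that

$$D\subset\varphi^t(D)\qquad\text{for all }t\ge0.\tag{4}$$

Given $x\in D$, finitely many disks $\Delta\subset D$, the cones over circles in its link, cover a neighborhood of $x$ in $D$. Choose a neighborhood $O$ of $x$ in $\mathcal X$ such that these disks cover $O\cap D$ and each $\varphi^t(\partial\Delta)$ misses $O$ for all small $t$.

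Let $y\in O\cap\Delta$ be a point at which $\mathcal X$ is locally a plane. The inclusion $(\Delta,\partial\Delta)\to(\mathcal X,\mathcal X\setminus\{y\})$ is nonzero on $H_2$. For small $t$, independently of $y$, it is homotopic as a map of pairs to $\varphi^t|_\Delta$. So $y\in\varphi^t(\Delta)$.

Such points $y$ are dense in $O\cap D$. Compactness of $D$ now gives (4) for small $t$, and the semigroup law gives it for all $t$.

Fix $t$. By (4) there are $x_i\in D_i$ with $\varphi^t(x_i)\in D_i$. Letting $i\to\infty$ gives $\varphi^t(p)=p$. Thus $p$ is an equilibrium.

Finally, let $r_m$ retract the houses $D_i$ with $i>m$ to their attaching edges. Its image is a polyhedron, which carries an equilibrium-free semiflow $\varphi_m$ by Theorem 1. By (P), the map $\varphi_m^t r_m$ has no fixed point for small $t>0$. It is arbitrarily close to the identity when $m$ is large and $t$ is small. ∎

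## V. Conclusion

For continuous local semiflows on compact polyhedral pairs with inflowing guard, the index formula, applied block by block, is the only constraint on the equilibrium set. Whether equilibria can be avoided is then a bipartite matching problem, so it can be decided in polynomial time from the list of simplices. Requiring a Lipschitz generator introduces further obstructions, which no computable criterion captures in general. Passing from polyhedra to locally contractible spaces introduces obstructions as well.

Two questions remain. The first is the least dimension in which the Lipschitz problem is undecidable. The second is whether extra continuous states remove the obstruction of Theorem 4: if $\mathcal X\subset\mathbb R^n$ is compact, connected, and locally contractible with $\chi(\mathcal X)=0$, does $\mathcal X\times[0,1]^k$ carry an equilibrium-free semiflow for some $k$?
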